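# Counting Lifted Lagrangian Cuts for Two-Stage Stochastic Mixed-Integer Programs via Arithmetic Progressions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many *lifted Lagrangian cuts* are needed to bound a two-stage stochastic mixed-integer program within $\epsilon$ of its optimal value, when the partition and the cuts are chosen as well as possible. A *dense* cut may use every interval indicator, while a *sparse* cut uses one per state variable. For each $m\ge1$, we construct an instance with $2m+1$ continuous states that needs $\Theta(\epsilon^{-m})$ sparse cuts but only polylogarithmically many dense cuts. Its value function is discontinuous. For any $\delta>0$, a Lipschitz variant has the same sparse count and needs $O(\epsilon^{-\delta})$ dense cuts. On another instance, with $k\ge3$ states and one binary recourse variable, the dense count is within a constant factor of the number of colors needed to color $\{1,\dots,\lceil1/\epsilon\rceil\}$ without a monochromatic $k$-term arithmetic progression. For $k=3$, this count exceeds every power of $\log(1/\epsilon)$ and stays below every positive power of $1/\epsilon$. Over all two-stage instances whose states range over a $d$-dimensional cube, the worst order of the dense count is $\epsilon^{-(d-1)}$.

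## 1 Introduction

Decomposition methods for stochastic mixed-integer programs replace each value function by a maximum of cuts. Affine cuts cannot rise above the convex envelope. The SDDP-L algorithm of Yang and Yang (2025) overcomes this by dividing the range of each state variable into intervals and treating the interval indicators as additional states.

A cut in the enlarged space has one coefficient per indicator. To save work, Yang and Yang also introduce sparse cuts, which keep only the indicators active at the incumbent, and they prove that these cuts remain valid and tight. Tightness concerns a single point, however, and does not say how many cuts a good bound requires. We ask what the discarded coefficients are worth.

We study the two-stage model
$$
V^*=\min_{x\in X}\ f(x)+\sum_{n\in\mathcal C}q_nQ_n(x),\qquad X=[0,1]^d. \tag{1}
$$
Here $x$ is the state, $\mathcal C$ is a finite set of scenarios with probabilities $q_n>0$, and
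$$
f(x)=\min\{c^\top x+g_1^\top y\mid(x,y)\in Y_1\},\qquad Q_n(x)=\min\{g_n^\top y\mid (x,y)\in Y_n\}.
$$
The root cost $f$ is handled exactly, and the value functions $Q_n$ are approximated by cuts.

### 1.1 Literature Review

Lagrangian cuts are tight for binary states (Zou et al. 2019). For continuous states, the alternatives to lifting include reverse-norm cuts (Ahmed et al. 2022), generalized conjugacy cuts (Zhang and Sun 2022), and ReLU cuts (Deng and Xie 2024, Bansal and Küçükyavuz 2026). Each of these is organized around one trial point. Qu et al. (2026) build cuts for integer states from lattice cosets, a periodic structure related to the one used below.

Zhang and Sun (2022) prove upper and lower iteration bounds that are exponential in the state dimension. Leclère (2026) obtains rates for random sampling with Lipschitz cuts, and notes that the convergence results for ReLU and lifted cuts come without a rate. We know of no earlier result that separates dense from sparse lifted cuts.

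Our tools come from other areas.

- Separable minorants are the dual variables of multi-marginal optimal transport, from which we borrow a standard conjugation step (Gangbo and Święch 1998).
- Carry-free digits combined with a quadratic identity are the basis of Behrend's (1946) progression-free sets. Polynomial progressions enter that construction through Rankin (1961).
- Separable weights that vanish on a prescribed subset appear in Strassen's (1991) degenerations of tensors.
- Chandra et al. (1983) relate communication protocols to progression-free colorings; see also Hambardzumyan et al. (2024). Theorem 7 carries this connection over to cutting planes.
- The proof of Theorem 9 uses the known principle that a set without approximate progressions has dimension below one (Fraser and Yu 2018).

Our main construction departs from Behrend's in two ways. The quadratic form supplies the *value* of the cut instead of selecting a sphere, and the digit bases grow doubly exponentially. Together these changes give a polylogarithmic count, which progression-free colorings cannot attain for three-term progressions.

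### 1.2 Contributions

Let $K(\epsilon)$ and $K_{\rm sp}(\epsilon)$ be the least numbers of lifted cuts and of sparse lifted cuts that bring the lower bound within $\epsilon$ of $V^*$. Our results for model (1) are as follows.

(i) Every instance satisfying Assumption 1 has $K(\epsilon)=O(\epsilon^{-(d-1)})$, and this order is attained.

(ii) For $d=2m+1$, one instance has $K_{\rm sp}(\epsilon)=\Theta(\epsilon^{-m})$ and $K(\epsilon)\le(\log(1/\epsilon))^{O(1)}$, using $O(1/\epsilon)$ indicators. A Lipschitz variant has the same sparse count and $K(\epsilon)=O(\epsilon^{-\delta})$, for a prescribed $\delta>0$. On these instances, $\Omega(\epsilon^{-m})$ ReLU cuts are needed. The same bound holds for square minimization cuts with tolerance $\epsilon$ on the partition we construct.

(iii) For each $k\ge3$, there is an instance with $k$ states on which $K(\epsilon)$ is, up to a constant factor, an inverse van der Waerden number.

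(iv) Suppose a value function is Lipschitz and has no local subgradient anywhere on an interior segment of optimal states along which every coordinate varies. Then $K(\epsilon)$ grows at least like a positive power of $1/\epsilon$.

Section 2 defines the cut counts and finds their worst order. Section 3 compares dense and sparse cuts. Section 4 gives further lower bounds for dense cuts, and Section 5 concludes.

### 1.3 Notation and Assumptions

**Assumption 1.** *The data are rational, and the sets $Y_1$ and $Y_n$ are compact and MILP-representable. Model (1) is feasible. Each $Q_n$ is finite on $X$, and a constant lower bound $\underline\theta_n\le Q_n$ is given.*

Under this assumption, each $Q_n$ is the minimum of finitely many convex polyhedral functions with compact domains. It is therefore bounded and lower semicontinuous. The copy of the state in every Lagrangian dual ranges over $X$.

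Asymptotic notation refers to $\epsilon\to0$ for a fixed instance, and constants may depend on the instance. When there is one scenario, we drop the subscript $n$.

## 2 Lifted Lagrangian Cuts and Separable Minorants

In this section, we show that lifted cuts are separable functions and determine how many are needed in the worst case.

### 2.1 Cuts and Certificates

A *partition* divides $[0,1]$ into finitely many closed intervals in each coordinate. A *cell* is a product $I_1\times\dots\times I_d$ of such intervals. A *lifted state* $(x,\lambda)$ consists of a point $x\in X$ and the indicators $\lambda$ of a cell containing it. A *lifted cut* has the form
$$
\gamma(x,\lambda)=v+\pi^\top x+\sum_j\rho_j(I_j), \tag{2}
$$
where $I_j$ is the interval that $\lambda$ selects in coordinate $j$. The cut is *valid* for $Q_n$ if $\gamma(x,\lambda)\le Q_n(x)$ at every lifted state.

We say *dense* when no restriction is placed on $\rho$. A cut is *sparse* if each $\rho_j$ is constant on one run of consecutive intervals and zero elsewhere. This includes the sparse cuts of Yang and Yang (2025) and their inherited versions after refinement.

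The Lagrangian value of a multiplier $(\pi,\rho)$ at a lifted state $(\hat x,\hat\lambda)$ is the value there of the highest valid cut with these coefficients. It never exceeds $Q_n(\hat x)$. If we raise the intercept of any valid cut as far as possible, the cut touches $Q_n$ at some lifted state, and its multiplier is optimal at that state. Thus every valid cut is dominated by a Lagrangian cut, and we may count valid cuts.

**Definition 1.** *Given a partition and finitely many valid cuts, let $\phi_n$ be the maximum of $\underline\theta_n$ and the cuts for $Q_n$. The cuts form an $\epsilon$-certificate if*
$$
f(x)+\sum_{n}q_n\phi_n(x,\lambda)\ge V^*-\epsilon\qquad\text{at every lifted state.}
$$
*The least size of an $\epsilon$-certificate, over all partitions, is $K(\epsilon)$. The least size of one made of sparse cuts is $K_{\rm sp}(\epsilon)$.*

Any run of SDDP-L whose lower bound reaches $V^*-\epsilon$ has produced an $\epsilon$-certificate. Lower bounds on these counts therefore hold for every refinement rule and every cut selection rule.

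For lower bounds, we fix in each coordinate a rule that assigns to every number one interval containing it. A valid cut then becomes a *separable minorant*:
$$
\gamma(x)=\sum_j\psi_j(x_j)\le Q_n(x)\qquad\forall x\in X.
$$
We say that $\gamma$ *covers* $x$ if $\gamma(x)\ge Q_n(x)-\epsilon/q_n$.

**Lemma 1.** *(i) In an $\epsilon$-certificate, for each $n$, every optimal state is covered by a cut for $Q_n$ or by the constant $\underline\theta_n$.*

*(ii) If $x^1,\dots,x^k$ and $z^1,\dots,z^k$ have the same multiset of values in each coordinate, then $\sum_i\gamma(x^i)=\sum_i\gamma(z^i)$ for every separable $\gamma$.*

*Proof.* At an optimal state, the terms $q_n(Q_n-\phi_n)$ are nonnegative and their sum is at most $\epsilon$. This proves (i). For (ii), sum one coordinate at a time. □

The proof of part (i) applies to any family of minorants, including ReLU cuts.

### 2.2 The Worst Case

**Theorem 2.** *Under Assumption 1, $K(\epsilon)=O(\epsilon^{-(d-1)})$. For every $d$, this order is attained by an instance with one scenario and one binary recourse variable.*

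*Proof.* We first recall the exact penalty argument (Feizollahi et al. 2017). Give each scenario its own copy $z_n$ of the state. Without the equations $z_n=x$, the feasible set is a finite union of polytopes. On a polytope where these equations have a solution, Hoffman's (1952) bound controls the distance to a solution by their violation. On every other polytope, the violation is bounded away from zero. Hence there is a $\sigma>0$ such that
$$
R_n(x):=\min_{z\in X}\{Q_n(z)+\sigma\|x-z\|_1\}\qquad\text{satisfies}\qquad f+\sum_nq_nR_n\ge V^*.
$$
Each $R_n$ is $\sigma$-Lipschitz in the $\ell_1$ norm and lies below $Q_n$.

Take the uniform partition of mesh $h=1/\lceil d\sigma/\epsilon\rceil$. For each $n$ and each tuple $(I_2,\dots,I_d)$, define a cut with $v=0$, $\pi=0$, and
$$
\rho_1(I)=\min\{R_n(x)\mid x\in I\times I_2\times\dots\times I_d\}.
$$
For $j\ge2$, let $\rho_j$ be $0$ on $I_j$ and $\min R_n-\max R_n$ elsewhere. These cuts are valid. At each lifted state, one of them is at least $R_n(x)-d\sigma h\ge R_n(x)-\epsilon$. This proves the upper bound.

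For the lower bound, let $Q(x)=-|\sum_jx_j-d/2|$ and $\underline\theta=-d$. Let $f$ be $0$ on the hyperplane $\sum_jx_j=d/2$ and $d$ elsewhere. Then $V^*=0$, and all states in the hyperplane are optimal.

Suppose one cut covers two such states $x$ and $x'$. Exchanging their $j$-th coordinates gives two points at which $Q=-|x_j-x_j'|$. Lemma 1(ii) yields $|x_j-x_j'|\le\epsilon$. Each cut therefore covers $(d-1)$-dimensional volume $O(\epsilon^{d-1})$, and Lemma 1(i) completes the proof. □

## 3 Dense Cuts versus Sparse Cuts

The lower bound above exchanges coordinates between two states. We now construct instances on which such exchanges lead to expensive states, so that one dense cut can cover many distant points.

### 3.1 The Instances

Fix $m\ge1$, let $d=2m+1$, and index the coordinates by $j=0,\dots,2m$. With $\Delta x_j=x_{j+1}-x_j$, define
$$
t(x)=\Delta^mx_0,\qquad e(x)=\max_{0\le j<m}|\Delta^{m+1}x_j|,
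$$
$$
H=\{x\mid e(x)=0\},\qquad \Sigma=\{x\in H\mid t(x)=0\}.
$$
The space $H$ consists of the vectors $(p(0),\dots,p(2m))$ with $p$ a polynomial of degree at most $m$. The subspace $\Sigma$ corresponds to degree at most $m-1$. It has dimension $m$, and any $m$ coordinates determine a point of it. The function $e$ is a seminorm, and
$$
|t(x)|\le2^m\|x\|_\infty,\qquad e(x)\le2^{m+1}\|x\|_\infty.
$$

Each instance has one scenario, with
$$
Q(x)=-|t(x)|+\kappa(e(x)),\qquad f(x)=\begin{cases}0&x\in\Sigma,\\2^m&x\notin\Sigma,\end{cases}\qquad\underline\theta=-2^m. \tag{3}
$$
We use two choices of $\kappa$.

- The *fixed-charge instance* has $\kappa(0)=0$ and $\kappa(s)=1$ for $s>0$.
- The *Lipschitz instance* with parameter $\Lambda$ has $\kappa(s)=\Lambda s$.

One binary variable models $-|t|$, and one models each fixed charge, so Assumption 1 holds. We have $V^*=0$, and every state in $\Sigma\cap X$ is optimal. Off $\Sigma$, we have $f+\underline\theta=0$, so cuts are needed only on $\Sigma$.

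For a set $J$ of $m$ indices, put $w^J_j=\prod_{i\in J}(j-i)$ and $C_0=(2m)^m$. Then
$$
w^J\in H,\qquad t(w^J)=m!,\qquad w^J_j=0\ \ (j\in J),\qquad1\le|w^J_j|\le C_0\ \ (j\notin J). \tag{4}
$$

### 3.2 Cuts with Few Breakpoints

A separable function has *at most $b$ breakpoints* if each $\psi_j$ is affine on each component of $(0,1)$ after at most $b$ points are removed. Sparse cuts have $b=2$. ReLU cuts and reverse $\ell_1$-norm cuts have $b=1$.

**Theorem 3.** *For either instance (3), there is a $c>0$ such that any family of separable minorants with at most $b$ breakpoints that covers $\Sigma\cap X$ has at least $c\,((b+1)\epsilon)^{-m}$ members. Moreover, $K_{\rm sp}(\epsilon)=\Theta(\epsilon^{-m})$.*

*Proof.* Let a minorant $\gamma$ be affine on a box, and suppose it covers two points $\bar x\pm\xi\in\Sigma$ of that box. Then $\gamma(\bar x)\ge-\epsilon$.

Let $J$ index the $m$ smallest values $|\xi_j|$. These coordinates determine $\xi$, so $\|\xi\|_\infty\le C_1\max_{j\in J}|\xi_j|$ for a constant $C_1$ depending only on $m$. In particular, $|\xi_j|\ge\|\xi\|_\infty/C_1$ for all $j\notin J$.

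Put $\tau=\|\xi\|_\infty/(C_0C_1)$. By (4), $|\tau w_j^J|\le|\xi_j|$ for every $j$, so both points $\bar x\pm\tau w^J$ lie in the box. They also lie in $H$, where $Q=-|t|$. Therefore
$$
-\epsilon\le\gamma(\bar x)=\tfrac12\gamma(\bar x+\tau w^J)+\tfrac12\gamma(\bar x-\tau w^J)\le-\tau\,m!.
$$
The part of $\Sigma$ covered within one box thus has diameter $O(\epsilon)$.

The breakpoints of $\gamma$ define at most $db$ hyperplanes in $\Sigma$. These cut $\Sigma$ into at most $(db+1)^m$ open regions. Hence $\gamma$ covers $m$-dimensional volume $O(((b+1)\epsilon)^m)$. The set $\Sigma\cap X$ has positive volume because it contains a neighborhood in $\Sigma$ of the center of $X$. This proves the lower bounds.

For the upper bound, take a uniform partition of mesh $h=1/\lceil2^m/\epsilon\rceil$. For each of the $O(h^{-m})$ cells $\prod_j\hat I_j$ that meet $\Sigma$, use the sparse cut
$$
-2^mh-2^m\,\#\{j\mid I_j\ne\hat I_j\}. \tag{5}
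$$
It is valid because $|t|\le2^mh$ on that cell and $Q\ge-2^m$ everywhere. It is at least $-\epsilon$ on its own cell. □

### 3.3 Dense Cuts from Digit Expansions

Define the separable quadratic form
$$
G(x)=\sum_{j=0}^{2m}\alpha_jx_j^2,\qquad\alpha_j=(-1)^j\binom{2m}{j}.
$$
It satisfies $|G(x)|\le4^m\|x\|_\infty^2$. If $x_j=p(j)$ and $a$ is the coefficient of degree $m$ in $p$, then $t(x)=m!\,a$ and $G(x)=\Delta^{2m}(p^2)(0)=(2m)!\,a^2$. Consequently,
$$
G(x)=\binom{2m}{m}t(x)^2\qquad\forall x\in H. \tag{6}
$$

**Example 1.** For $m=1$, the space $\Sigma$ is the diagonal and $H$ is the plane of three-term progressions. Identity (6) reads $x_0^2-2x_1^2+x_2^2=2t^2$. The separable function $-G/\epsilon-\epsilon$ covers the whole diagonal and lies below $-|t|$ on $H$. It is not valid, because it reaches order $1/\epsilon$ off $H$. We keep it bounded by applying $G$ to the digits of $x$ separately. □

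Let $E$ be the matrix with $x=E(x_0,\dots,x_{m-1})^\top$ for $x\in\Sigma$. It is integral because $\Sigma$ is defined by the recurrence $\Delta^mx=0$. Let $L$ be its largest absolute row sum. Put $\beta=2^{-m-3}$, and fix a power of two $R=2^\varrho\ge(L+1)/\beta$.

**Lemma 4.** *Let $P_0,\dots,P_\ell$ be positive integers whose ratios $B_i=P_i/P_{i-1}$ are integer multiples of $R$. Suppose that*
$$
\kappa\!\left(\frac1{2P_k}\right)\ge\frac14\sum_{i=k}^{\ell}\frac{B_i^2}{P_i}\qquad\forall k=1,\dots,\ell. \tag{7}
$$
*Then instance (3) has a $(1/P_\ell)$-certificate with at most $(RP_0+1)^mR^{m\ell}$ cuts on the uniform partition of mesh $h=1/(RP_\ell)$.*

*Proof.* *Step 1: digits.* Call a real number *short* if it can be written as
$$
\sum_{i=1}^{\ell}\frac{u_i}{P_i}+r,\qquad u_i\in\mathbb Z,\quad|u_i|\le\beta B_i,\quad|r|\le\frac{\beta}{P_\ell}.
$$
The terms after level $k$, including $r$, have total absolute value at most
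$$
\beta\sum_{i=k}^{\ell}\frac1{P_i}\le\frac{2\beta}{P_k}. \tag{8}
$$
Since $4\beta<1$, the digits $u_i$ are unique. Different digit strings thus describe disjoint closed intervals, and the digits are constant on any interval of short numbers.

*Step 2: the basic inequality.* Let $z\in\mathbb R^d$ have short coordinates, with digit vectors $u^1,\dots,u^\ell\in\mathbb Z^d$ and remainder vector $r$. We claim that
$$
-\frac1{P_\ell}-\sum_{i=1}^{\ell}\frac{G(u^i)}{P_i}\le-|t(z)|+\kappa(e(z)). \tag{9}
$$
Let $k$ be the first level with $u^k\notin H$, and let $k=\ell+1$ if there is none. For $i<k$, the number $t(u^i)$ is an integer, so (6) gives $|t(u^i)|\le G(u^i)$. For $i\ge k$,
$$
|t(u^i)|-G(u^i)\le2^m\beta B_i+4^m\beta^2B_i^2\le\tfrac14B_i^2.
$$
We also have $|t(r)|\le1/P_\ell$. The triangle inequality now gives
$$
|t(z)|\le\frac1{P_\ell}+\sum_{i=1}^{\ell}\frac{G(u^i)}{P_i}+\frac14\sum_{i=k}^{\ell}\frac{B_i^2}{P_i}.
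$$
If $k=\ell+1$, this proves (9). Otherwise $e(u^k)\ge1$ by integrality, and the earlier digit vectors lie in $H$. By (8),
$$
e(z)\ge\frac1{P_k}-2^{m+1}\frac{2\beta}{P_k}=\frac1{2P_k}.
$$
Since $\kappa$ is nondecreasing, (7) yields (9).

*Step 3: the cuts.* We define one cut for each shift
$$
s=E\sum_{i=0}^{\ell}\frac{a^i}{RP_i}\in\Sigma,\qquad a^0\in\{0,\dots,RP_0\}^m,\quad a^1,\dots,a^\ell\in\{0,\dots,R-1\}^m.
$$
There are at most $(RP_0+1)^mR^{m\ell}$ shifts. The cut $\gamma_s$ has $v=-1/P_\ell$, $\pi=0$, and
$$
\rho_j(I)=\begin{cases}-\alpha_j\sum_{i}u_i^2/P_i&\text{if }I-s_j\text{ consists of short numbers with digits }(u_i),\\-W&\text{otherwise.}\end{cases}
$$
Choose $W$ so large that $\gamma_s\le-2^m$ whenever the second case occurs in some coordinate. On every remaining cell, $\gamma_s$ equals the left side of (9) for $z=x-s$. Because $s\in\Sigma$, we have $t(z)=t(x)$ and $e(z)=e(x)$. Hence $\gamma_s$ is valid.

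*Step 4: covering.* Let $x=Ey\in\Sigma\cap X$, so that $y\in[0,1]^m$. Expand $y$ in the mixed radix system with place values
$$
\frac1{RP_0},\ \frac1{P_1},\ \frac1{RP_1},\ \dots,\ \frac1{P_\ell},\ \frac1{RP_\ell}.
$$
This gives
$$
y=\sum_{i=0}^{\ell}\frac{a^i}{RP_i}+\sum_{i=1}^{\ell}\frac{\tilde u^i}{P_i}+\tilde r,
$$
where the $a^i$ are as in Step 3, the $\tilde u^i$ are integer vectors with entries in $[0,B_i/R)$, and $\tilde r\in[0,h)^m$.

Let $s$ be the shift defined by these $a^i$, and take any cell containing $x$. Every point $x'$ of that cell satisfies
$$
x'-s=\sum_{i=1}^{\ell}\frac{E\tilde u^i}{P_i}+r',\qquad\|E\tilde u^i\|_\infty\le\frac{LB_i}R\le\beta B_i,\qquad\|r'\|_\infty\le(L+1)h\le\frac\beta{P_\ell}.
$$
So $x'-s$ has short coordinates, with digit vectors $E\tilde u^i\in\Sigma$. By (6), $G$ vanishes at these vectors, and $\gamma_s=-1/P_\ell$ on the cell. States outside $\Sigma$ need no cut. □

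**Theorem 5.** *Let $m\ge1$.*

*(i) The fixed-charge instance has $K(\epsilon)=O((\log(1/\epsilon))^{C})$, with $C$ depending only on $m$.*

*(ii) For every $\delta>0$, there is a $\Lambda$ for which the Lipschitz instance has $K(\epsilon)=O(\epsilon^{-\delta})$.*

*In both cases, the certificate uses a uniform partition with $O(1/\epsilon)$ indicators.*

*Proof.* For (i), start from $p=\lceil\log_2(1/\epsilon)\rceil$ and replace $p$ by $\lceil2p/3\rceil$ as long as $p\ge3\varrho$. List all values obtained, including the first, as $p_0<\dots<p_\ell$. Set $P_i=2^{p_i}$.

Then $P_0\le R^3$ and $1/\epsilon\le P_\ell\le2/\epsilon$. Each replacement multiplies $p$ by at most $3/4$, so $\ell=O(\log\log(1/\epsilon))$. For $i\ge1$, the ratio $B_i=2^{\lfloor p_i/3\rfloor}$ is a multiple of $R$. Successive exponents differ by at least $\varrho\ge3$, so
$$
\sum_{i=1}^{\ell}\frac{B_i^2}{P_i}\le\sum_{i=1}^{\ell}2^{-p_i/3}\le2\cdot2^{-\varrho}\le1.
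$$
Condition (7) holds, and Lemma 4 gives $O(R^{m\ell})=O((\log(1/\epsilon))^C)$ cuts.

For (ii), choose a multiple $B$ of $R$ with $m\log R\le\delta\log B$. Put $\Lambda=B^2$, $P_i=B^i$, and $\ell=\lceil\log_B(1/\epsilon)\rceil$. The right side of (7) is at most $B^2/(2P_k)$, which equals the left side. Lemma 4 gives $O(R^{m\ell})=O(\epsilon^{-\delta})$ cuts.

In both cases, there are $dRP_\ell=O(1/\epsilon)$ indicators. □

The saving does not merely move the cost into longer rows. The certificate in (i) has $\epsilon^{-1}(\log(1/\epsilon))^{O(1)}$ coefficients in total, far fewer than $\epsilon^{-m}$ when $m\ge2$. By Theorem 3, any certificate of polylogarithmic size must contain a cut with at least $\epsilon^{-1}/(\log(1/\epsilon))^{O(1)}$ breakpoints.

**Remark.** Our instances have a continuum of optimal states. Changing $f$ by at most $\epsilon$ changes the gap of any family of cuts by at most $2\epsilon$. At a given accuracy, the separation therefore survives a small linear perturbation that makes the optimal state unique.

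### 3.4 Cut Selection

Yang and Yang (2025) choose each cut among the multipliers whose Lagrangian value at the incumbent is within a tolerance of the dual optimum. Their square minimization cut (SMC) takes the multiplier of least Euclidean norm in this set. On our instances, the choice within this set determines the order of the iteration count.

**Proposition 6.** *Take either instance of Theorem 5 and keep its partition fixed. In each iteration, solve the root problem and add one cut at the incumbent, with tolerance $\epsilon$.*

*(i) Some admissible choice of multipliers reaches the lower bound $V^*-\epsilon$ within the number of cuts stated in Theorem 5.*

*(ii) SMC needs $\Omega(\epsilon^{-m})$ iterations, even when it may use every indicator.*

The proof is in Appendix A. The choice in (i) is built for the instance. We do not claim that a general-purpose rule finds it.

## 4 Lower Bounds for Dense Cuts

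The polylogarithmic certificate uses the upward jump of $Q$ off $H$, which leaves room for the quadratic terms. This section examines two situations in which that room is absent.

### 4.1 Van der Waerden Numbers

Let $\chi_k(N)$ be the least number of colors in a coloring of $\{1,\dots,N\}$ with no monochromatic nonconstant $k$-term arithmetic progression. Equivalently, it is the least $r$ for which the van der Waerden number for $r$ colors and length $k$ exceeds $N$.

For $k\ge3$ and $X=[0,1]^k$, consider
$$
Q(x)=\min\big\{-\tau\ \big|\ 0\le\tau\le y,\ \ |x_{j+1}-x_j-\tau|\le2(1-y)\ \ \forall j<k,\ \ y\in\{0,1\}\big\}. \tag{10}
$$
Thus $Q(x)=-\tau$ if $x$ is an arithmetic progression with difference $\tau\ge0$, and $Q(x)=0$ otherwise. Let $f$ be $0$ on the diagonal and $1$ elsewhere, and let $\underline\theta=-1$. Then $V^*=0$, every diagonal state is optimal, and no other state needs a cut.

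**Theorem 7.** *For instance (10), all sufficiently small $\epsilon$, and $N=\lceil1/\epsilon\rceil$,*
$$
\frac{\chi_k(N)}{k+2}\le K(\epsilon)\le5\,\chi_k(N),\qquad\text{whereas}\qquad K_{\rm sp}(\epsilon)=\Theta(1/\epsilon).
$$

*Proof.* Put $\eta=(k+1)\epsilon$ and $N'=\lfloor1/\eta\rfloor$. Given an $\epsilon$-certificate, color each $a\in\{1,\dots,N'\}$ by a cut covering $a\eta\mathbf 1$, where $\mathbf 1$ is the all-ones vector.

Suppose a progression $a_1<\dots<a_k$ receives a single color $\gamma$. Consider the $k$ cyclic shifts of $(a_1\eta,\dots,a_k\eta)$. In each coordinate, they take the same values as the $k$ points $a_i\eta\mathbf 1$. By Lemma 1(ii), the values of $\gamma$ at these shifts sum to at least $-k\epsilon$. But $Q\le0$ everywhere, and $Q\le-\eta$ at the unshifted vector. This contradicts $\eta>k\epsilon$.

Hence $K(\epsilon)\ge\chi_k(N')$. For small $\epsilon$, we have $N\le(k+2)N'$. Coloring $k+2$ consecutive blocks with disjoint palettes shows that $\chi_k(N)\le(k+2)\chi_k(N')$.

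For the upper bound, use the uniform partition of mesh $h=1/N$. Let $J_a=[(a-1)h,(a+1)h]\cap[0,1]$ for $a=1,\dots,N$. Every cell that meets the diagonal lies in some cube $J_a^k$.

Split the classes of an optimal coloring by residue modulo $5$. For each resulting class $A$, put $U=\bigcup_{a\in A}J_a$. Suppose $x\in U^k$ is a progression, and choose $a_j\in A$ with $|x_j-a_jh|\le h$. The integers $a_{j-1}-2a_j+a_{j+1}$ are multiples of $5$ and have absolute value at most $4$, so they vanish. Thus $(a_j)$ is a monochromatic progression and must be constant. The difference of $x$ is then at most $2h/(k-1)\le h$.

It follows that $Q\ge-h$ on $U^k$, so the cut
$$
-h-\#\{j\mid I_j\not\subseteq U\} \tag{11}
$$
is valid. These cuts form an $\epsilon$-certificate of size at most $5\chi_k(N)$.

Taking singleton classes in (11) gives $N$ sparse cuts. Conversely, suppose a cut is affine on a box and covers two points $s\mathbf 1$ and $s'\mathbf 1$ of that box, with $s<s'$. The box contains the progression from $s$ to $s'$ and its reversal, whose average is the midpoint of the two covered points. This gives $s'-s\le2(k-1)\epsilon$. The breakpoints of a sparse cut divide the diagonal into at most $2k+1$ pieces, so it covers length $O(\epsilon)$. □

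**Corollary 8.** *For instance (10) with $k=3$, there are $c,C>0$ such that, for small $\epsilon$,*
$$
\exp\!\big(c(\log(1/\epsilon))^{1/12}\big)\le K(\epsilon)\le\exp\!\big(C(\log(1/\epsilon))^{1/2}\big).
$$

*Proof.* Kelley and Meka (2023) show that a subset of $\{1,\dots,N\}$ without a three-term progression has at most $N\exp(-c'(\log N)^{1/12})$ elements. Applying this to the largest color class gives the lower bound. Covering $\{1,\dots,N\}$ by translates of Behrend's set gives $\chi_3(N)\le\exp(C'\sqrt{\log N})$ (Chandra et al. 1983). □

The number of cuts for this three-variable instance is therefore neither polylogarithmic nor of polynomial order. Determining it up to a constant factor is the same problem as determining $\chi_3(N)$ up to a constant factor.

### 4.2 Lipschitz Value Functions

We say that $Q_n$ has a *local subgradient* at $x$ if some affine function equals $Q_n$ at $x$ and lies below it near $x$.

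**Theorem 9.** *Let Assumption 1 hold, and let some $Q_n$ be Lipschitz on $X$. Suppose the interior of $X$ contains a segment of optimal states whose direction has no zero coordinate. If $Q_n$ has no local subgradient at any point of this segment, then $K(\epsilon)=\Omega(\epsilon^{-\alpha})$ for some $\alpha>0$.*

The proof is in Appendix B. The theorem applies to every Lipschitz instance (3) along the diagonal, since $Q(x\pm\tau w^J)=-\tau\,m!$ there. The exponent in Theorem 5(ii) can thus be made arbitrarily small by increasing $\Lambda$, but no fixed $\Lambda$ gives a subpolynomial count.

## 5 Conclusion

Sparse and dense lifted cuts have the same tightness at the incumbent, yet the numbers needed to prove a bound can differ exponentially. A dense cut can exploit arithmetic relations among distant intervals, and on a simple instance its power is measured by van der Waerden numbers. On our separating instances and partition, minimizing the norm of the multiplier gives up this advantage.

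Three questions remain. We do not know the true order of $K(\epsilon)$ for the fixed-charge instance, or whether a polylogarithmic dense count can coexist with a sparse exponent above $(d-1)/2$. We also do not know whether an inexpensive selection rule, such as a Pareto-optimal rule with suitable core points, can find the dense cuts constructed here.

## References

S. Ahmed, F. G. Cabral, and B. Freitas Paulo da Costa. Stochastic Lipschitz dynamic programming. *Mathematical Programming*, 191:755–793, 2022.

A. Bansal and S. Küçükyavuz. Normalization of ReLU dual for cut generation in stochastic mixed-integer programs. arXiv:2602.05974, 2026.

F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32:331–332, 1946.

A. K. Chandra, M. L. Furst, and R. J. Lipton. Multi-party protocols. In *Proceedings of STOC*, pages 94–99, 1983.

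H. Deng and W. Xie. On the ReLU Lagrangian cuts for stochastic mixed integer programming. arXiv:2411.01229, 2024.

M. J. Feizollahi, S. Ahmed, and A. Sun. Exact augmented Lagrangian duality for mixed integer linear programming. *Mathematical Programming*, 161:365–387, 2017.

J. M. Fraser and H. Yu. Arithmetic patches, weak tangents, and dimension. *Bulletin of the London Mathematical Society*, 50:85–95, 2018.

W. Gangbo and A. Święch. Optimal maps for the multidimensional Monge–Kantorovich problem. *Communications on Pure and Applied Mathematics*, 51:23–45, 1998.

L. Hambardzumyan, T. Pitassi, S. Sherif, M. Shirley, and A. Shraibman. An improved protocol for ExactlyN with more than 3 players. In *Proceedings of ITCS*, 2024.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

Z. Kelley and R. Meka. Strong bounds for 3-progressions. In *Proceedings of FOCS*, 2023.

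V. Leclère. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713, 2026.

J. Qu, Y. Yan, and Y.-H. Kuo. Lattice-cut decomposition for multistage stochastic integer programs. arXiv:2611.40531, 2026.

R. A. Rankin. Sets of integers containing not more than a given number of terms in arithmetical progression. *Proceedings of the Royal Society of Edinburgh A*, 65:332–344, 1961.

V. Strassen. Degeneration and complexity of bilinear maps: some asymptotic spectra. *Journal für die reine und angewandte Mathematik*, 413:127–180, 1991.

H. Yang and H. Yang. Globally converging algorithm for multistage stochastic mixed-integer programs via enhanced Lagrangian cuts. Optimization Online, 2025.

S. Zhang and X. A. Sun. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. *Mathematical Programming*, 196:935–985, 2022.

J. Zou, S. Ahmed, and X. A. Sun. Stochastic dual dynamic integer programming. *Mathematical Programming*, 175:461–502, 2019.

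## Appendix

### A Proof of Proposition 6

*Proof.* While the root value is below $-\epsilon$, the incumbent $\hat x$ lies in $\Sigma$. The dual optimum there is at most $Q(\hat x)=0$. Hence the multiplier of any valid cut that is at least $-\epsilon$ at the lifted incumbent is admissible.

For (i), use the multiplier of the cut $\gamma_s$ supplied by Step 4 of Lemma 4. It has not been used before, since otherwise the root value would be at least $-\epsilon$. Each shift is therefore used at most once.

For (ii), the mesh satisfies $h\le\epsilon/R\le2^{-m}\epsilon$, so cut (5) for the incumbent's cell is admissible. Its multiplier has $\pi=0$ and one coefficient $2^m$ in each coordinate. Every SMC therefore satisfies $\|\rho\|_2\le2^m\sqrt d$.

Put $\tau_0=1/(8C_0)$ and $\eta=\tau_0/(4d)$. For a given SMC $\gamma$, call an interval $I$ in coordinate $j$ *heavy* if $|\rho_j(I)|>\eta$. There are at most $b=4^md/\eta^2$ heavy intervals, and $b$ does not depend on $\epsilon$.

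Let $x\in\Sigma\cap[\frac14,\frac34]^d$, and suppose at most $m$ of its selected intervals are heavy. Choose a set $J$ of $m$ indices containing the corresponding coordinates. For $\tau\in[\tau_0,2\tau_0]$, the points $x\pm\tau w^J$ lie in $H\cap X$.

By (4), the values of $\tau$ for which $x_j\pm\tau w_j^J$ lies in a heavy interval for some $j\notin J$ have measure at most $2bh$. For small $\epsilon$, some $\tau\in[\tau_0,2\tau_0]$ avoids them all. The coordinates in $J$ do not move and the linear terms cancel, so
$$
2\gamma(x)-4d\eta\le\gamma(x+\tau w^J)+\gamma(x-\tau w^J)\le-2\tau_0.
$$
Thus $\gamma(x)\le-\tau_0/2$, and $x$ is not covered once $\epsilon<\tau_0/2$.

Every covered point of $\Sigma\cap[\frac14,\frac34]^d$ therefore has more than $m$ coordinates in heavy intervals. Any $m$ coordinates determine a point of $\Sigma$, so these points have volume $O((bh)^m)=O(\epsilon^m)$. Lemma 1(i) gives the result. □

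### B Proof of Theorem 9

*Proof.* Write $Q=Q_n$, and parametrize the segment as $x(s)=x^0+s\xi$ for $s\in[0,1]$. All constants below are independent of $\epsilon$ and of the cut.

*Step 1: local form.* There is a finite hyperplane arrangement such that $Q$ is affine on each of its faces within $X$. By continuity, $Q$ is affine on their closures as well. Pass to a closed subsegment inside one face and reparametrize it by $[0,1]$.

For small $w$, the face containing $x(s)+w$ does not depend on $s$ and does not change when $w$ is scaled down. Hence there is a positively homogeneous function $\omega$ with
$$
Q(x(s)+w)=Q(x(s))+\omega(w)
$$
for all $s\in[0,1]$ and all sufficiently small $w$.

By hypothesis, $\omega$ has no linear minorant. It follows that there are vectors $w^1,\dots,w^r$ with
$$
\sum_iw^i=0,\qquad\sum_i\omega(w^i)=-1.
$$
Indeed, otherwise $w\mapsto\inf\{\sum_i\omega(w^i)\mid\sum_iw^i=w\}$ would be a finite sublinear minorant of $\omega$, and it would have a linear minorant.

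*Step 2: Lipschitz minorants.* Let $\sum_j\psi_j$ be a valid cut or the constant $\underline\theta_n$. For $j=1,\dots,d$ in turn, replace $\psi_j(x_j)$ by
$$
\inf_{(x_i)_{i\ne j}}\Big\{Q(x)-\sum_{i\ne j}\psi_i(x_i)\Big\}.
$$
This preserves validity and can only enlarge the covered set. Afterwards, each $\psi_j$ is Lipschitz with the constant of $Q$. Put
$$
\varphi_j(s)=\psi_j(x^0_j+s\xi_j),\qquad g(s)=Q(x(s))-\sum_j\varphi_j(s)\ge0.
$$
These functions are uniformly Lipschitz, and the $\varphi_j$ are defined on a fixed neighborhood of $[0,1]$.

*Step 3: a gap in every interval.* Let $a^i_j=w^i_j/\xi_j$, so that $\sum_ia^i_j=0$. For small $\tau>0$, sum the validity inequalities at the points $x(s)+\tau w^i$:
$$
\sum_{i,j}\varphi_j(s+\tau a^i_j)\le r\,Q(x(s))-\tau. \tag{12}
$$
For an interval $I=[s_0,s_1]\subseteq[0,1]$, the Lipschitz bound gives
$$
\int_I\big(\varphi_j(s+a)-\varphi_j(s)\big)\,ds=a\big(\varphi_j(s_1)-\varphi_j(s_0)\big)+O(a^2).
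$$
Integrate (12) over $I$. The first-order terms cancel in the sum over $i$, leaving
$$
r\int_Ig\ge\tau|I|-C\tau^2.
$$
Enlarge $C$ so that every $\tau\le1/(2C)$ is small enough for (12), and take $\tau=|I|/(2C)$. Then $\max_Ig\ge c|I|$, with $c=1/(4Cr)$.

*Step 4: counting.* Since $g$ is uniformly Lipschitz, there is an integer $B\ge2$ with the following property. Among the $B$ equal parts of any interval $I\subseteq[0,1]$, there is one on which $g\ge c|I|/2$. If $|I|>2\epsilon/(cq_n)$, that part contains no covered state.

Apply this observation to $[0,1]$, then to the remaining parts, and continue for $\log_B(1/\epsilon)-O(1)$ rounds. The set of covered parameters has measure at most
$$
(1-1/B)^{\log_B(1/\epsilon)-O(1)}=O(\epsilon^\alpha),\qquad\alpha=-\frac{\log(1-1/B)}{\log B}>0.
$$
By Lemma 1(i), the cuts and the constant bound together cover $[0,1]$. Hence $K(\epsilon)=\Omega(\epsilon^{-\alpha})$. □
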